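# On Friction Regularization for Variational Inequalities with Noisy $P_0$ Mappings

Claude

*Autonomous unpublished manuscript*

We consider variational inequalities on a bounded box in $\mathbb R^n$ with a continuous $P_0$ cost mapping whose values are known only up to an error $\delta$. We replace the Browder–Tikhonov term by dry friction terms anchored at earlier iterates. The resulting method attains a residual of at most $8^n n!\,\delta$. For a Lipschitz mapping and fixed $n$, it uses $O(\ln^n(1/\delta))$ evaluations. We then determine, for fixed $n$, the sample complexity of Lipschitz $P_0$ problems under unbiased errors of bounded variance. If the mapping is strictly $P$, with a fixed modulus, in all but $m\ge1$ specified coordinates, then $\Theta(\varepsilon^{-2}\ln^m(1/\varepsilon))$ evaluations are necessary and sufficient in the worst case for a residual $\varepsilon$.

**Keywords:** variational inequalities, $P_0$-mappings, partial regularization, dry friction, inexact data, sample complexity

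## 1. Introduction

Let $K=[0,1]^n$ and let $G:K\to\mathbb R^n$ be continuous. We study the variational inequality (VI) that asks for a point $x^*\in K$ with

$$\langle G(x^*),x-x^*\rangle\ge0,\quad\forall x\in K.\tag{1}$$

Other bounded boxes reduce to $K$ by shifting and scaling the coordinates. Throughout, $\|\cdot\|$ is the maximum norm. The *residual* $\operatorname{res}(x)$ is the least value of $\|q\|$ such that $x$ solves (1) with $G-q$ in place of $G$.

The $P_0$ property is a standard substitute for monotonicity on a box. It guarantees that the VI with the mapping $G+\varepsilon I$ is uniquely solvable (Facchinei and Kanzow, 1999; Ravindran and Gowda, 2000; Facchinei and Pang, 2003). Konnov, Mazurkevich and Ali (2005) showed that it often suffices to regularize a subset $L$ of the coordinates, and they found small sets $L$ for Walrasian and oligopolistic models. Their convergence theorems concern exact data. In such models, however, $G$ is typically estimated or simulated, and coping with inexact data is the original purpose of regularization.

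In this respect the Browder–Tikhonov term is much weaker for $P_0$-mappings than for monotone ones. On $[-1,1]^m$, consider the two $P_0$-mappings

$$G^\pm(x)=(\mp\varepsilon^m/2,\,-x_1,\dots,-x_{m-1}),\qquad 0<\varepsilon<1 .$$

They differ by $\varepsilon^m$, yet their regularized solutions have $x_m=\pm1/2$. To locate the regularized solution, one therefore needs data of precision $\varepsilon^m$, or $\Omega(\varepsilon^{-2m})$ observations with standard Gaussian errors. Moreover, an error $-\delta x_m$ in the first component makes the regularized Jacobian determinant equal to $\varepsilon^m-\delta$. For $\delta>\varepsilon^m$, even the $P_0$ property is lost.

We show that this loss can be avoided.

* If $G$ is a continuous $P_0$-mapping evaluated with arbitrary errors of size at most $\delta$, a residual of $8^nn!\,\delta$ can be attained. For Lipschitz $G$ and fixed $n$, this takes $O(\ln^n(1/\delta))$ evaluations (Theorem 1). No method can guarantee a residual below $\delta$.
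* Suppose also that $G$ is Lipschitz and strictly $P$, with a fixed modulus, outside a set $L$ of $m\ge1$ coordinates. For fixed $n$ and unbiased errors of bounded variance, the worst-case number of evaluations needed for a residual $\varepsilon$ is $\Theta(\varepsilon^{-2}\ln^m(1/\varepsilon))$ (Theorems 2 and 3). The case $m=n$ covers all Lipschitz $P_0$-mappings.

Thus the power of $1/\varepsilon$ is that of estimating a single mean, and each coordinate in need of regularization costs exactly one logarithm.

The main tool is the dry friction term $\lambda\operatorname{sgn}(x_i-a_i)$. A linear term separates two points by an amount proportional to their distance, and noise can hide this amount. Friction separates every point from the anchor $a$ by a fixed amount. We use this to join two approximate solutions by a short chain, each link of which can be searched as a problem with one equation fewer.

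The closest earlier result known to us is that of Hollender *et al.* (2023). They find approximate roots in dimension two with $O(\ln^2(1/\varepsilon))$ exact evaluations when $G_1$ increases in $x_1$. We follow their plan of bisecting and then bridging the final jump. In the plane the bridge is a segment, whereas in higher dimensions its construction is the main difficulty. They also show that monotonicity of each $G_i$ in $x_i$ does not give a polylogarithmic bound for $n\ge3$. Without any structure, the power of $1/\varepsilon$ grows with $n$ (Hirsch *et al.*, 1989).

Recursive bisection with exact data is also known for nonexpansive and contractive mappings (Shellman and Sikorski, 2003; Fearnley *et al.*, 2020; Chen *et al.*, 2026b). Stochastic residual bounds of order $\varepsilon^{-2}$, up to logarithms, are known under monotonicity (Chen and Luo, 2024; Ji *et al.*, 2026). For the scalar problem, see Karp and Kleinberg (2007). Adly and Attouch (2020) used dry friction for a different purpose, the finite convergence of inertial methods.

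We write $N=\{1,\dots,n\}$ and $x_L=(x_i)_{i\in L}$, and we set $\operatorname{sgn}0=0$.

## 2. Technical Preliminaries

**Definition 1.** A mapping $\Phi$ from a box in $\mathbb R^d$ to $\mathbb R^d$ is a *$P_0$-mapping* if any two distinct points $x,y$ of the box admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(\Phi_i(x)-\Phi_i(y))\ge0$.

**Proposition 1.** (Gale and Nikaidô, 1965; Moré and Rheinboldt, 1973) *A continuously differentiable mapping on a box is a $P_0$-mapping if all principal minors of its Jacobian are nonnegative everywhere.*

We use the following assumptions. Theorem 1 needs only the first.

**(A1)** *$G:K\to\mathbb R^n$ is a continuous $P_0$-mapping.*

**(A2)** *$G$ is $1$-Lipschitz. We are given $\tau\in(0,1]$ and a partition $N=L\cup J$ with $|L|=m\ge1$ such that $x_J\mapsto G_J(x)-\tau x_J$ is a $P_0$-mapping for each fixed $x_L$.*

The second part of (A2) is a quantitative form of the strict $P$ property in the variables $x_J$. It is void if $L=N$.

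A method has access to $G$ through one of two oracles.

**(D)** *A call at $x\in K$ returns an arbitrary vector within distance $\delta>0$ of $G(x)$.*

**(S)** *A call at $x\in K$ returns a fresh sample from a distribution with mean $G(x)$, each component of which has variance at most $1$.*

Let $\mathcal N(0)=(-\infty,0]$, $\mathcal N(1)=[0,\infty)$, and $\mathcal N(t)=\{0\}$ for $0<t<1$. For any mapping $\Phi$ on a unit cube, the residual is

$$\operatorname{res}_\Phi(x)=\max_i\operatorname{dist}\big(-\Phi_i(x),\mathcal N(x_i)\big).$$

**Lemma 1.** *Let $\Phi:[0,1]^d\to\mathbb R^d$ be $\Lambda$-Lipschitz, and let $\Phi-\tau I$ be a $P_0$-mapping for some $\tau>0$. Then*

$$\|x-y\|\le\tau^{-1}(1+\Lambda/\tau)^{d-1}\big(\operatorname{res}_\Phi(x)+\operatorname{res}_\Phi(y)\big).$$

*Proof.* Let $\eta$ be the sum of the two residuals. Then

$$\operatorname{sgn}(x_i-y_i)\big(\Phi_i(x)-\Phi_i(y)\big)\le\eta\quad\text{for all }i.\tag{2}$$

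If $x\ne y$, the $P_0$ property and (2) give an index with $0<|x_i-y_i|\le\eta/\tau$. After replacing $y_i$ by $x_i$, (2) holds with $\eta(1+\Lambda/\tau)$ in place of $\eta$. The bound follows by induction on the number of coordinates in which the points differ. ∎

## 3. Regularization Approach

Fix an integer $M\ge1$ and let $X_d=\{0,\dots,M\}^d$. Two points of $X_d$ are *neighbours* if they differ by $1$ in one coordinate and agree in the others.

**Definition 2.** A mapping $F:X_d\to\mathbb R^d$ is *admissible* if

(a) $\|F(x)-F(y)\|\le1$ for all neighbours $x,y$;

(b) for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $\operatorname{sgn}(x_i-y_i)(F_i(x)-F_i(y))\ge-1$.

Restricting an admissible mapping to a *slice* $\{x_j=k\}$ and deleting its $j$-th component gives an admissible mapping in dimension $d-1$.

A *regularizer* is a tuple $r=(r_1,\dots,r_d)$ of nondecreasing real functions on $\{\frac12,\frac32,\dots,M-\frac12\}$. We always put $r_i(-\frac12)=-\infty$ and $r_i(M+\frac12)=+\infty$. Sums and differences of regularizers refer to the finite values only. A point $x$ is an *$e$-solution for $r$ in coordinate $i$* if

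$$r_i(x_i-\tfrac12)-e\le-F_i(x)\le r_i(x_i+\tfrac12)+e.\tag{3}$$

It is an *$e$-solution for $r$* if (3) holds for every $i$. The case $r=0$ corresponds to the original VI.

The *friction anchored at* $a\in X_d$ is the regularizer

$$s^a_i(t)=\operatorname{sgn}(t-a_i).$$

We call two points $u,w$ *opposed in coordinate $i$* if

$$u_i=w_i\quad\text{or}\quad\operatorname{sgn}(w_i-u_i)\big(F_i(w)-F_i(u)\big)<-1 .$$

By Definition 2(b), points opposed in all coordinates coincide. If distinct points are opposed in all coordinates except $j$, then the index in Definition 2(b) must be $j$.

**Lemma 2.** *In coordinate $i$, let $u$ be an $e$-solution for $r$ and let $w$ be an $e'$-solution for $r'$. If*

$$s^u_i(t)\big(r'_i(t)-r_i(t)\big)>e+e'+1\quad\text{for }t=\tfrac12,\dots,M-\tfrac12,$$

*then $u$ and $w$ are opposed in coordinate $i$.*

*Proof.* If $w_i>u_i$, take $t=w_i-\frac12\ge u_i+\frac12$. Then

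$$-F_i(w)\ge r'_i(t)-e'>r_i(t)+e+1\ge r_i(u_i+\tfrac12)+e+1\ge-F_i(u)+1 .$$

The case $w_i<u_i$ is symmetric. ∎

We solve the regularized problems together with an intermediate value problem. Suppose that the points of $X_d$ are given two colours, in an arbitrary way. A *switching point* is a point that has a neighbour of the other colour. A *query* at a point reveals both its colour and the value of $F$.

Define the tolerances

$$e_0=0,\qquad e_1=1,\qquad e_{d+1}=4d(2e_d+3)\quad(d\ge1).$$

With $\ell=\lceil\log_2(M+2)\rceil$, $S_0=1$ and $T_0=0$, define also

$$S_d=\ell S_{d-1}+T_{d-1}+1,\qquad T_d=(d+1)S_d\quad(d\ge1).\tag{4}$$

**Proposition 2.** *For every $d\ge0$ there are two procedures with the following properties, for every admissible $F$ and every regularizer $r$. Both return points that have been queried.*

*(i) $\mathrm{Solve}_d$ finds an $e_d$-solution for $r$ with at most $S_d$ queries.*

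*(ii) Given a colouring and two queried $(e_d+1)$-solutions $a,b$ for $r$ of different colours, $\mathrm{Connect}_d$ finds a switching point that is an $e_{d+1}$-solution for $r$. It uses at most $T_d$ queries.*

*Proof.* For $d=0$ the grid is a single point, so (i) is trivial and (ii) is void. Let $d\ge1$ and assume that both procedures exist in dimension $d-1$.

*Step 1: bridging adjacent slices.* Let $p,q$ be queried points of different colours with $|p_j-q_j|=1$. Suppose that both are $e_{d-1}$-solutions for a regularizer $\rho$ in all coordinates $i\ne j$. Query the neighbour $q'$ of $q$ in the slice $\{x_j=p_j\}$.

If $q'$ and $q$ have different colours, return $q$. Otherwise $p$ and $q'$ have different colours. By Definition 2(a), both are $(e_{d-1}+1)$-solutions in their common slice, and we return the result of $\mathrm{Connect}_{d-1}$ there.

With at most $T_{d-1}+1$ queries we have found a switching point in one of the two slices. It is an $e_d$-solution for $\rho$ in all coordinates $i\ne j$.

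*Step 2: the procedure $\mathrm{Solve}_d$.* Let $p^k$ denote the result of $\mathrm{Solve}_{d-1}$ in the slice $\{x_d=k\}$. Call $k$ *low* if $-F_d(p^k)>r_d(k+\frac12)$ and *high* if $-F_d(p^k)<r_d(k-\frac12)$. Regard $-1$ as low and $M+1$ as high, and bisect on $k$. If a tested level is neither low nor high, return $p^k$.

Otherwise, after at most $\ell$ tests, we have a low level $k$ and a high level $k+1$. Since $0$ cannot be high and $M$ cannot be low, $0\le k<M$. The function

$$g(x)=F_d(x)+r_d(k+\tfrac12)$$

satisfies $g(p^k)<0<g(p^{k+1})$. Colour the points according to whether $g>0$, and apply Step 1 with $j=d$ and $\rho=r$. The resulting switching point $x$ has $x_d\in\{k,k+1\}$, and $|g(x)|\le1$ by Definition 2(a). Hence it is a $1$-solution in coordinate $d$ and an $e_d$-solution in the others. This proves (i).

*Step 3: a chain from $a$ to $b$.* We turn to (ii). Put $e=e_d$ and $\beta=2e+3$. Starting with $y^0=a$ and $r^0=r$, define for $j=1,\dots,d$

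$$r^j_i=\begin{cases}r^{j-1}_i+2\beta\,s_i^{y^{j-1}}&\text{if }i\ne j,\\[2pt] r_j+2d\beta\,s^b_j&\text{if }i=j,\end{cases}\tag{5}$$

and let $y^j$ be the $e$-solution for $r^j$ found by $\mathrm{Solve}_d$.

Each difference $r^j_i-r_i$ contains at most $d-1$ frictions of size $2\beta$. When $j\ge i$, it also contains the term $2d\beta s^b_i$. Therefore

$$|r^j_i-r_i|\le(4d-2)\beta,\qquad s^b_i\,(r^d_i-r_i)\ge2\beta.\tag{6}$$

By Lemma 2, $y^d$ and $b$ are opposed in every coordinate, so $y^d=b$. Consequently there is a $j$ for which $u=y^{j-1}$ and $v=y^j$ have different colours. By (5) and Lemma 2, these points are opposed in all coordinates $i\ne j$. As they are distinct, $u_j\ne v_j$.

*Step 4: one equation becomes redundant.* Put $\rho=r^j+\beta s^v$. Let $W$ consist of the points $w$ that are $e$-solutions for $\rho$ in all coordinates $i\ne j$ and have $w_j$ between $u_j$ and $v_j$, inclusive. For $i\ne j$,

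$$s^v_i(\rho_i-r^j_i)=\beta,\qquad s^u_i(\rho_i-r^{j-1}_i)\ge2\beta-\beta=\beta .$$

Since $\beta>(e+1)+e+1$, Lemma 2 shows that each $w\in W$ is opposed to both $u$ and $v$ in all coordinates $i\ne j$.

We claim that every $w\in W$ is an $e_{d+1}$-solution for $r$ in *all* coordinates. Note that $e_{d+1}=4d\beta$. For $i\ne j$ the claim follows from $|\rho_i-r_i|\le(4d-1)\beta$.

For coordinate $j$, observe that by (6) both $u$ and $v$ are $E$-solutions for $r$, where $E=(4d-2)\beta+e+1$. So we may assume $w\notin\{u,v\}$. Suppose that $u_j<v_j$, the other case being symmetric. Definition 2(b), applied to the pairs $(u,w)$ and $(w,v)$, gives

$$u_j<w_j<v_j,\qquad F_j(u)-1\le F_j(w)\le F_j(v)+1 .$$

Since $r_j$ is nondecreasing,

$$-F_j(w)\le r_j(u_j+\tfrac12)+E+1\le r_j(w_j+\tfrac12)+E+1,$$

$$-F_j(w)\ge r_j(v_j-\tfrac12)-E-1\ge r_j(w_j-\tfrac12)-E-1 .$$

As $E+1\le4d\beta$, the claim follows.

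*Step 5: searching the link.* For $k$ between $u_j$ and $v_j$, let $p^k$ denote the result of $\mathrm{Solve}_{d-1}$ for $\rho$ in the slice $\{x_j=k\}$. Then $p^k\in W$. A point of $W$ in the slice of $u$ is opposed to $u$ in every coordinate. Hence $p^{u_j}=u$, and likewise $p^{v_j}=v$.

These two points have different colours. Bisection therefore finds, in at most $\ell$ tests, points $p^k,p^{k+1}$ of different colours. Step 1 yields a switching point in $W$, and Step 4 shows that it has the required accuracy. The number of queries is at most

$$dS_d+\ell S_{d-1}+T_{d-1}+1=T_d .\qquad∎$$

Every colouring created in Step 2 is computed from the value of $F$ at the point being coloured. In a run of $\mathrm{Solve}_n$, each query at any depth is therefore a single evaluation of the original mapping.

**Theorem 1.** *Let (A1) hold, and let $M\ge1$ be an integer such that $\|G(x)-G(y)\|\le\delta$ whenever $\|x-y\|\le1/M$. Given $\delta$ and $M$, a deterministic method finds a point $x\in K$ with*

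$$\operatorname{res}(x)\le C_n\delta,\qquad C_n=8^nn!,$$

*using at most $(\lceil\log_2(M+2)\rceil+n+1)^n$ calls of the oracle (D).*

*Proof.* Run $\mathrm{Solve}_n$ with $r=0$, taking for $F(z)$ the first answer of the oracle at $z/M$, divided by $3\delta$. For the analysis, put $F(z)=G(z/M)/(3\delta)$ at the points that are never queried. Then $F$ is admissible, and the output $z$ satisfies $\operatorname{res}(z/M)\le(3e_n+1)\delta$.

For $d\ge1$ we have $e_{d+1}+2\le8d(e_d+2)$. Hence $e_n+2\le3\cdot8^{n-1}(n-1)!$, which gives $3e_n+1\le C_n$. Finally, (4) gives $S_d\le(\ell+d+1)S_{d-1}$. ∎

The order $\delta$ cannot be improved. For $n=1$, the constant mappings $\delta$ and $-\delta$ can produce the same answers, and every point has residual $\delta$ for one of them.

The theorem extends to products of convex sets, which arise in games with vector strategies.

**Corollary 1.** *Split the coordinates into blocks, and let $X\subset\operatorname{int}K$ be a product of nonempty compact convex sets, one for each block. Let $G$ be Lipschitz on $K$. Suppose that any distinct $x,y\in K$ admit a block $B$ with $x_B\ne y_B$ and $\langle x_B-y_B,G_B(x)-G_B(y)\rangle\ge0$. Then, as $\delta\to0$, $O(\ln^n(1/\delta))$ calls of (D) and projections onto $X$ yield a solution of the VI on $X$ for a mapping $G-q$ with $\|q\|\le(C_n+1)\delta$.*

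*Proof.* Let $\pi$ be the Euclidean projection onto $X$. Since $I-\pi$ is monotone in each block, $\Phi=G+\delta^{-2}(I-\pi)$ satisfies the same block condition as $G$. It is therefore a $P_0$-mapping. Theorem 1, with $M=O(\delta^{-3})$, gives a solution $x$ of the VI on $K$ for $\Phi-q'$, where $\|q'\|\le C_n\delta$.

Testing this VI at $y=\pi(x)$ gives $\|x-y\|=O(\delta^2)$. For small $\delta$, the point $x$ is thus interior to $K$, and $q'-G(x)=\delta^{-2}(x-y)$ is normal to $X$ at $y$. Return $y$, with $q=q'+G(y)-G(x)$. ∎

## 4. Random Errors and Partial Regularization

In this section (A1) and (A2) hold, the oracle is (S), and implied constants depend only on $n$ and $\tau$. Friction will be applied to the coordinates in $L$ alone.

For $t,p\in(0,\frac12]$, a componentwise median of sample means estimates $G(x)$ within $t$, with probability at least $1-p$, from $O(t^{-2}\ln(1/p))$ calls. This follows from the inequalities of Chebyshev and Hoeffding.

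Put $\kappa=(1+1/\tau)^n$. For $z\in[0,1]^L$, the *inner problem* is the VI on $[0,1]^J$ with the mapping $G_J(\cdot,z)$. It is solvable by continuity. By Lemma 1, its solution $y(z)$ is unique, and a point with inner residual $\eta$ lies within $\kappa\eta$ of $y(z)$. Define

$$R(z)=G_L(y(z),z).$$

If $J$ is empty, then $R=G$.

**Lemma 3.** *The mapping $R$ is a $\kappa$-Lipschitz $P_0$-mapping. Given $z$ and $t,p\in(0,\frac12]$, one can compute $y$ and $\hat R$ with $O(t^{-2}\ln(1/p))$ calls such that, with probability at least $1-p$, the inner residual of $y$ and the errors $\|y-y(z)\|$ and $\|\hat R-R(z)\|$ are all at most $t$.*

*Proof.* The point $y(z')$ has residual at most $\|z-z'\|$ in the inner problem at $z$. Hence $y(\cdot)$ and $R$ are $\kappa$-Lipschitz.

For $\lambda>0$, let $y^\lambda(z)$ solve the inner problem with $\lambda x_J$ added to its mapping. Then $\|y^\lambda(z)-y(z)\|\le\kappa\lambda$. Given $z\ne z'$, put $x=(y^\lambda(z),z)$ and $x'=(y^\lambda(z'),z')$. For $i\in J$,

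$$(x_i-x'_i)\big(G_i(x)-G_i(x')\big)\le-\lambda(x_i-x'_i)^2 .$$

The index in Definition 1 must therefore lie in $L$. Letting $\lambda\to0$ along a sequence on which this index is constant shows that $R$ is a $P_0$-mapping.

Let $k_0=\lceil\log_2(2/t)\rceil$. Starting from any $y^0$, we construct points $y^k$ with $\|y^k-y(z)\|\le2^{-k}$ for $k=1,\dots,k_0$. At stage $k$, take the grid of mesh $h=2^{-k}/\lceil3\kappa\rceil$ in $[0,1]^J$. Estimate $G(\cdot,z)$ within $h$ at the $O(1)$ grid points within $2^{2-k}$ of $y^{k-1}$. Let $y^k$ be the one with the least estimated inner residual.

The grid point nearest to $y(z)$ is among these candidates. It retains the coordinates of $y(z)$ that equal $0$ or $1$, so its inner residual is at most $h$. Thus $y^k$ has inner residual at most $3h$, and $\|y^k-y(z)\|\le2^{-k}$.

Allow the failure probability $p\,2^{k-k_0-2}$ at stage $k$. The total cost is of order

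$$\sum_{k\le k_0}4^k\big(\ln(1/p)+k_0-k+1\big)=O\big(t^{-2}\ln(1/p)\big).$$

Finally, put $y=y^{k_0}$ and estimate $G_L(y,z)$ within $t/2$, with failure probability $p/2$. ∎

Applying Theorem 1 to $R$ with a union bound would lose a factor $\ln\ln(1/\varepsilon)$. We avoid this by using a weighted median search at the innermost level, in the spirit of Burnashev and Zigangirov (1974) and Karp and Kleinberg (2007).

Let $\delta\in(0,\frac12]$ and $M=\lceil\kappa/\delta\rceil$, and put $F^0(z)=R(z/M)/(3\delta)$ on $X_m$.

**Lemma 4.** *On any grid line in a coordinate direction $i$, and for any regularizer $r$, one can find a $\frac23$-solution of $F^0$ in coordinate $i$ with $O(\delta^{-2}\ln(M/p))$ calls and failure probability at most $p\in(0,\frac12]$.*

*Proof.* Let $f(k)$ be the value of $F^0_i$ at position $k$ of the line. By Lemma 3, $f$ is nondecreasing, with increments at most $\frac13$. Put

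$$g(k)=\operatorname{median}\big\{f(k)+r_i(k-\tfrac12),\ 0,\ f(k)+r_i(k+\tfrac12)\big\}.$$

Then $|g(k)|$ is the least $e\ge0$ for which (3) holds. An estimate of $f(k)$ gives an equally accurate estimate of $g(k)$.

The function $g$ is nondecreasing, and $g(0)\le0\le g(M)$. If $g(k)<0<g(k+1)$, then $g(k+1)-g(k)=f(k+1)-f(k)\le\frac13$. Hence $Z=\{k:|g(k)|\le\frac13\}$ is a nonempty interval. Fix $k^*\in Z$.

Give each position the weight $1$ and perform $T$ rounds, where $T$ is a multiple of $5$. In each round, choose a weighted median $k$ and estimate $g(k)$ within $\frac13$, with failure probability $\frac1{20}$. If the estimate is positive, halve the weights of all positions $\ge k$. Otherwise halve those of all positions $\le k$.

Each round multiplies the total weight by at most $\frac34$. The weight of $k^*$ is halved only if $k\in Z$ or the estimate fails. If these two events occur $A$ and $B$ times, respectively, then

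$$2^{-A-B}\le(M+1)(3/4)^T .$$

Choose $T=O(\ln(M/p))$ so that $T\ge10\log_2(M+1)$ and, by the Azuma–Hoeffding inequality, $B\le T/10$ with probability at least $1-p/2$. Since $\log_2\frac43>\frac25$, we then have $A>T/5$.

Sort the $T$ tested positions, with repetitions. Those in $Z$ are consecutive, so one of the entries numbered $T/5,2T/5,\dots,T$ lies in $Z$. Estimate $g$ at these five entries within $\frac16$, each with failure probability $p/10$. Return the entry whose estimate is least in absolute value. It satisfies $|g|\le\frac23$, and the cost follows from Lemma 3. ∎

**Theorem 2.** *Let (A1) and (A2) hold, and let $\varepsilon\in(0,\frac13]$. There is a method that makes at most $C(n,\tau)\,\varepsilon^{-2}\ln^m(1/\varepsilon)$ calls of the oracle (S) and, with probability at least $1-\varepsilon$, returns a point with $\operatorname{res}(x)\le\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(2C_m)$ and apply the method of Theorem 1 to $R$. Answer its queries by Lemma 3, with accuracy $\delta$. Replace each call of $\mathrm{Solve}_1$ by the search of Lemma 4, followed by a query at its output. Call a query or a search an *operation*.

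Suppose that no operation fails. The mapping $F$ in the proof of Theorem 1 is then admissible and within $\frac13$ of $F^0$. Each search therefore returns a $1$-solution of $F$, which is all that Proposition 2 requires of $\mathrm{Solve}_1$. We obtain $z$ with $\operatorname{res}_R(z)\le\varepsilon/2$. One more application of Lemma 3, with $t=\varepsilon/2$, gives $y$ with $\operatorname{res}(y,z)\le\varepsilon$.

Now $\mathrm{Solve}_1$ takes two operations, and $\mathrm{Connect}_1$ takes at most $\ell+3$. For $d\ge2$, the numbers of operations are bounded by the recursion (4) with these initial values. The whole run thus needs at most $U=O(\ell^{m-1})$ operations, counting the final step. We stop any run that exceeds this number.

Give each operation the failure probability $\varepsilon/U$. Since $\ell=O(\ln(1/\varepsilon))$, each operation costs $O(\varepsilon^{-2}\ln(1/\varepsilon))$ calls, and the bound follows. ∎

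## 5. Optimality of the Sample Bound

**Theorem 3.** *For each $m\ge1$ there are $c,\varepsilon_0>0$ with the following property. Let $n\ge m$, $|L|=m$, $\tau\in(0,1]$ and $0<\varepsilon<\varepsilon_0$. Suppose that a possibly randomized method makes at most $T$ calls and finds a point with $\operatorname{res}(x)\le\varepsilon$ with probability at least $\frac23$, for every $G$ satisfying (A1) and (A2) and every oracle (S). Then*

$$T\ge c\,\varepsilon^{-2}\ln^m(1/\varepsilon).$$

We may assume $n=m$, since further coordinates can be added with $G_J(x)=x_J$.

The proof hides the answers of each search at the solutions of an inner search. This idea was used for Tarski fixed points by Etessami *et al.* (2020) and Chen *et al.* (2026a). The $P_0$ property is obtained from a graded scaling related to that of Fisher and Fuller (1958). The noise is of the erasure type used by Arjevani *et al.* (2023).

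In this section, constants $C$ depend only on $m$. Let $\gamma>0$ be small, and put $h_k=\gamma^{m-k}$ for $0\le k\le m$. Let $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. The integer shifts of $\varphi$ form a $C^1$ partition of unity. For $1\le k\le m$, a *node* $p=(p_i)_{i>k}\in\mathbb Z^{m-k}$ and $u\in\mathbb R^m$, put

$$\psi_{k,p}(u)=\prod_{i>k}\varphi(u_i/h_k-p_i),\qquad D_k(u)=u_k-\sum_p\xi_{k,p}\,\psi_{k,p}(u).$$

Here the $\xi_{k,p}$ are independent and uniform on $[\frac14,\frac12]$. For $k=m$ there is one node, with $\psi=1$. The function $D_k$ depends only on $u_k,\dots,u_m$ and is $(C/h_k)$-Lipschitz.

Fix a nondecreasing $C^1$ function $\sigma$ with $\sigma(t)=\operatorname{sgn}t$ for $|t|\ge1$. Fix also a $C^1$ function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define $H:\mathbb R^m\to\mathbb R^m$ recursively by

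$$H_k(u)=u_k+a_k(u)\,\sigma\big(D_k(u)/\gamma\big),\qquad a_k(u)=\prod_{j<k}b\big(2^kH_j(u)\big).\tag{7}$$

Call $u$ a *$k$-hit* if $|D_j(u)|<\gamma$ for all $j\le k$. Every point is a $0$-hit. For $1\le k\le m+1$,

$$|H_j(u)|<2^{-k}\ \text{ for all }j<k\quad\Longrightarrow\quad u\text{ is a }(k-1)\text{-hit}.\tag{8}$$

Indeed, the hypothesis gives $a_j(u)=1$ for $j<k$. Then $D_j\ge\gamma$ would imply $H_j>1$, and $D_j\le-\gamma$ would imply $H_j<-\frac12$. In particular, $a_k$ vanishes except at $(k-1)$-hits.

**Lemma 5.** *There is $c_0=c_0(m)>0$ such that, for small $\varepsilon$ and $\gamma=\varepsilon^{c_0}$, there are an affine map $u(x)$ and a map $\Gamma$, both independent of the $\xi_{k,p}$, with the following properties. The mapping $G(x)=\Gamma(H(u(x)))$ is a $1$-Lipschitz $P_0$-mapping on $K$ with $\|G(x)\|\le2\varepsilon$. If $\operatorname{res}(x)\le\varepsilon$, then $u(x)$ is an $m$-hit.*

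*Proof.* Call a positive number *moderate* if it depends only on $m$ and $\gamma$, and both it and its reciprocal are at most $C\gamma^{-C}$.

The entries of $A=\nabla H(u)$ are bounded by a moderate $\Lambda\ge1$. By (7), row $k$ of $A$ is a combination of the earlier rows plus a row whose first $k-1$ entries vanish and whose $k$-th entry is at least $1$. Hence all leading principal minors of $A$ are at least $1$. Solving $u_k+\sigma(D_k(u)/\gamma)=0$ successively for $k=m,\dots,1$ gives a zero $u^*$ of $H$ with $\|u^*\|\le1$.

Let $V=(j^i)_{i,j=1}^m$ and $B=\operatorname{diag}(\theta,\theta^2,\dots,\theta^m)V$, where $0<\theta<1$. For an index set $I$ of size $s$, the Cauchy–Binet formula gives

$$\det(B^\top AB)_{II}=\sum_{|S|=|S'|=s}\theta^{\Sigma S+\Sigma S'}\det V_{SI}\,\det A_{SS'}\,\det V_{S'I},$$

where $\Sigma S$ is the sum of the elements of $S$. For $S=S'=\{1,\dots,s\}$, the Vandermonde minor is a nonzero integer, so this term is at least $\theta^{s(s+1)}$. The other terms total at most $C\Lambda^m\theta^{s(s+1)+1}$ in absolute value. For a suitable moderate $\theta$, all principal minors of $B^\top AB$ are therefore at least $\theta^{m(m+1)}/2$.

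With $\mathbf 1=(1,\dots,1)$, put

$$u(x)=(1+\|B^{-1}\|)\,B(2x-\mathbf 1),\qquad\Phi(x)=B^\top H(u(x)).$$

Then $u^*=u(x^*)$ for some $x^*\in K$, and $\Phi(x^*)=0$. The entries of $\nabla\Phi$ have a moderate bound, and its principal minors have a moderate lower bound. By Proposition 1, $\Phi-\tau_0I$ is a $P_0$-mapping for a moderate $\tau_0$.

Lemma 1, applied to $x$ and $x^*$, now gives a moderate $\eta$ such that $\operatorname{res}_\Phi(x)\le\eta$ implies $\|H(u(x))\|<2^{-m-1}$. By (8), $u(x)$ is then an $m$-hit.

Let $G_i$ be the truncation of $(\varepsilon/\eta)\Phi_i$ to $[-2\varepsilon,2\varepsilon]$. Nondecreasing transformations of the components preserve the $P_0$ property. Also, $\operatorname{res}_G(x)\le\varepsilon$ holds exactly when $\operatorname{res}_\Phi(x)\le\eta$. The Lipschitz constant of $G$ is at most $C\varepsilon\gamma^{-C}$, which is below $1$ for small $c_0$ and $\varepsilon$. ∎

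**Lemma 6.** *Let $\nu=\lfloor\frac12\log_2(1/\gamma)\rfloor$. A deterministic method that makes $Q<\nu^m$ exact queries of $H$ queries an $m$-hit with probability at most $CQ^2\gamma^{1/2}$, provided that $\gamma$ is small.*

*Proof.* Write $|u|_k=\max_{i>k}|u_i|$, with $|u|_m=0$. Choose $\Delta=CQ\gamma\ge\gamma$ so that, for every $k$,

$$|u-u'|_{k-1}\le8Qh_{k-1}\quad\Longrightarrow\quad|D_k(u)-D_k(u')|\le\Delta.\tag{9}$$

A query is *$k$-near* if it is a $(k-1)$-hit with $|D_k|\le\Delta$. Every queried $k$-hit is $k$-near.

Fix $k$ and a node $p$. A query is *relevant* if it is a $(k-1)$-hit with $\psi_{k,p}>0$. A relevant query is a *centre* if its $|\cdot|_{k-1}$-distance from every earlier centre exceeds $8Qh_{k-1}$. Let $E_{k,p}$ be the event that there is a first relevant $k$-near query $u$, that $|u_i/h_k-p_i|\le\frac12$ for all $i>k$, and that fewer than $\nu$ centres occur up to and including $u$.

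*These events are unlikely.* Condition on all the variables except $\xi=\xi_{k,p}$. Whether a given point is relevant does not depend on $\xi$. By (7) and (8), an answer depends on $\xi$ only at a relevant query, and only through $\sigma(D_k/\gamma)$. If that query is not $k$-near, this value is $\operatorname{sgn}D_k$. By (9), it equals the sign of $D_k$ at any centre within distance $8Qh_{k-1}$.

Up to and including the first relevant $k$-near query, each centre is therefore determined by the signs at the earlier centres. The first $\nu$ such centres thus lie in a set of at most $2^\nu$ points that does not depend on $\xi$.

On $E_{k,p}$, some point $w$ of this set satisfies $|w-u|_{k-1}\le8Q\gamma h_k$. For small $\gamma$ we have $8Q\gamma\le\frac16$, and so

$$|D_k(w)|\le2\Delta,\qquad\psi_{k,p}(w)\ge\varphi(2/3)^m=4^{-m}.$$

Since $D_k(w)$ is affine in $\xi$ with slope $-\psi_{k,p}(w)$, the conditional probability of $E_{k,p}$ is at most $C2^\nu\Delta$.

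This conditional probability is zero unless some query has $\psi_{k,p}>0$, and whether that happens does not depend on $\xi$. Each query has $\psi_{k,p}>0$ for at most $m2^m$ pairs $(k,p)$. Taking expectations and summing gives

$$\sum_{k,p}\Pr(E_{k,p})\le CQ\,2^\nu\Delta\le CQ^2\gamma^{1/2}.$$

*Outside these events, no query is an $m$-hit.* We show by induction on $k$ that each queried $k$-hit $u$ has at least $\nu^k$ queries within $|\cdot|_k$-distance $4Qh_k$. For $k=0$, take $u$ itself.

Let $k\ge1$. Starting at $u$, choose a node $p$ nearest to the current query. If there is an earlier $k$-near query relevant to $p$, move to it and repeat. Each move has $|\cdot|_k$-length at most $2h_k$. After fewer than $Q$ moves we reach the first relevant $k$-near query of the chosen node $p$.

Since $E_{k,p}$ fails, this node has at least $\nu$ centres. They are $(k-1)$-hits within $|\cdot|_k$-distance $2Qh_k$ of $u$. By induction, each has $\nu^{k-1}$ queries within $|\cdot|_{k-1}$-distance $4Qh_{k-1}$. These groups are disjoint because the centres are separated. They all lie within $|\cdot|_k$-distance $2Qh_k+4Qh_{k-1}\le4Qh_k$ of $u$, which completes the induction.

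An $m$-hit would thus require $Q\ge\nu^m$. ∎

*Proof of Theorem 3.* Take the random mapping $G$ of Lemma 5. Let the oracle return $G(x)/(4\varepsilon^2)$ with probability $4\varepsilon^2$, and $0$ otherwise. Since $\|G(x)\|\le2\varepsilon$, it satisfies (S).

Only answers of the first kind require a query of $H$. By Markov's inequality, there are at most $24\varepsilon^2T$ of them with probability at least $\frac56$. Stop the simulation before it exceeds this number, and otherwise add a last query at $u(x)$, where $x$ is the output. By Lemma 5, this produces an $m$-hit with probability at least $\frac12$.

We can fix the random choices of the method and of the oracle so that this probability, now taken over the $\xi_{k,p}$ alone, is still at least $\frac12$. Since $\nu^{2m}\gamma^{1/2}\to0$, Lemma 6 forces $24\varepsilon^2T+1\ge\nu^m$ for small $\varepsilon$. As $\nu=\lfloor\frac{c_0}2\log_2(1/\varepsilon)\rfloor$, the theorem follows. ∎

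## 6. Application to Equilibrium Models

We return to the two models of Konnov *et al.* (2005), with bounded feasible boxes. Suppose that a $P_0$-mapping is continuously differentiable and that the $J\times J$ block of its Jacobian has positive principal minors throughout the box, where $J\ne N$. After rescaling, compactness and Proposition 1 give (A2) for some $\tau>0$. The constants below depend on the model.

In the Walrasian model, the prices range over a compact box of positive vectors and $G=-E$. The excess demand $E$ is continuously differentiable on the positive orthant, is homogeneous of degree zero, and satisfies $\partial E_i/\partial p_j\ge0$ for $i\ne j$.

**Corollary 2.** *Let $L\subseteq N$ be nonempty, and suppose that $\sum_{j\in L}\partial E_i/\partial p_j>0$ on the box for every $i\notin L$. Then $O(\varepsilon^{-2}\ln^{|L|}(1/\varepsilon))$ unbiased observations of $E$ with bounded variance give prices with residual at most $\varepsilon$, with probability at least $1-\varepsilon$.*

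*Proof.* By Lemma 3 and the proof of Theorem 4 in (Konnov *et al.*, 2005), $G$ is a $P_0$-mapping, and the block of its Jacobian indexed by $N\setminus L$ has positive principal minors. Theorem 2 applies. ∎

The choice $L=N$ is always allowed. One logarithm suffices if there is a good $j$ with $\partial E_i/\partial p_j>0$ for all $i\ne j$.

In the oligopolistic model, the outputs satisfy $0\le q_i\le\beta_i<\infty$, and

$$G_i(q)=f_i'(q_i)-p(s)-q_ip'(s),\qquad s=q_1+\dots+q_n .$$

The costs $f_i$ are convex, the inverse demand $p$ is nonincreasing, and the revenue $sp(s)$ is concave. All these functions are twice continuously differentiable.

**Corollary 3.** *Let $L\subseteq N$ be nonempty, and suppose that $f_i''>0$ on $[0,\beta_i]$ for $i\notin L$. Then $O(\varepsilon^{-2}\ln^{|L|}(1/\varepsilon))$ unbiased observations of the marginal profits with bounded variance give outputs with residual at most $\varepsilon$, with probability at least $1-\varepsilon$.*

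*Proof.* By Proposition 9 in (Konnov *et al.*, 2005), $\nabla G$ is the sum of $\operatorname{diag}(f_i'')$ and a matrix with nonnegative principal minors. Hence all its principal minors are nonnegative, and those indexed within $N\setminus L$ are positive. Proposition 1 and Theorem 2 apply. ∎

## 7. Concluding Remarks

In each fixed dimension, a Lipschitz $P_0$ problem on a bounded box can be solved to the order of the noise level with polylogarithmically many evaluations. Under random errors of bounded variance, the number of coordinates that need regularization is exactly the exponent of the logarithm in the worst-case sample complexity.

These results concern the residual, and they give no rate for the distance to the solution set. The lower bound holds for the full class (A1), (A2) and the full class of oracles (S). We do not claim it for Gaussian errors or for the models of Section 6. Finally, $C_n$ grows factorially. We do not know whether a method with polylogarithmically many evaluations can amplify the noise by only a polynomial in $n$.
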